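# A Short Proof of the Chebyshev Error Bound for Diffusion on Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**—Marcotte *et al.* bounded the error made when the heat kernel of a graph is replaced by its truncated Chebyshev expansion. We prove their bound from one product of exponential series and one elementary inequality: the sequence $N^l/l!$ is largest at $l=N$. The argument uses no auxiliary lemma and no special function. It yields a slightly smaller bound, and a free parameter removes the restriction on the truncation order $K$. For an explicit value of this parameter, the bound is within a factor $4$ of the true uniform error at scale $\tau$ whenever $(K+1)^2\ge 8\tau$.

**Index Terms**—Chebyshev approximation, error bounds, graph diffusion, matrix exponential.

## I. Introduction

Heat diffusion is a standard way to smooth a signal on a graph, with uses that include graph comparison [2] and node embedding [3]. If $\mathbf L$ is the Laplacian, the signal $x$ diffused at scale $\tau\geq 0$ is $\exp(-\tau\mathbf L)x$. On a large sparse graph this vector is usually replaced by $p_K(\mathbf L)x$, where $p_K$ is the Chebyshev expansion of $h_\tau(\lambda)=e^{-\tau\lambda}$ truncated at order $K$ [4]. The cost is $K$ matrix-vector products, so one wants to know in advance which $K$ is enough.

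Explicit error bounds were given in [5], [6]. The growth of the required degree is studied in [7], and its asymptotics are obtained in [8] by a saddle point analysis. The error is also a tail sum of Bessel functions, for which [9] derives two-sided estimates from bounds on Bessel ratios. Our subject is the main result of Marcotte *et al.* [1, Lemma III.1]. With $C:=\tau/2$ and the supremum norm on $[0,2]$, it states that for $K>C-1$,

$$
\|h_\tau-p_K\|_\infty\le g(K,\tau):=2e^{\frac{C^2}{K+2}-\tau}\,\frac{C^{K+1}}{K!\,(K+1-C)}. \tag{1}
$$

The proof in [1], the only one we know in the literature, has four steps:

1. A formula quoted from [10] converts Taylor coefficients into Chebyshev coefficients.
2. Each coefficient is split into a leading term and a correcting series, and this series is estimated.
3. That estimate is made uniform over the discarded coefficients.
4. The sum of the leading terms is estimated separately.

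Quoting the power series of the Bessel functions would replace the first step but leave the other three.

We make two contributions. The first is a proof of (1) in which the exact error is read off a product of two exponentials, and then bounded by a single inequality. The second is to show that the same proof covers every order $K$, and is sharp up to a constant factor once $(K+1)^2\ge8\tau$.

Section II contains the whole proof of (1) (Theorem II.1 and Corollary II.2) and credits its ingredients. Section III deduces the three error bounds of [1] for the matrix exponential. Section IV examines tightness and is not needed for the earlier sections.

## II. Chebyshev Approximation of the Exponential

The Chebyshev polynomials satisfy $T_k(\cos\theta)=\cos(k\theta)$. As in [1], we set

$$
p_K(\lambda)=\frac{c_0}{2}+\sum_{k=1}^K c_kT_k(\lambda-1),\qquad
c_k=\frac2\pi\int_0^\pi h_\tau(1+\cos\theta)\cos(k\theta)\,\mathrm d\theta .
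$$

Thus $p_K(1+\cos\theta)$ is the part of the Fourier series of $h_\tau(1+\cos\theta)$ with frequencies between $-K$ and $K$.

### A. Bound on the truncation error

**Theorem II.1.** *Let $\tau\ge0$ and $C=\tau/2$, and let $K\ge0$ and $N>C$ be integers. With $q:=C/N$ and $M:=N^N/N!$,*

$$
\|h_\tau-p_K\|_\infty\le G_N(K,\tau):=2e^{Cq-\tau}\,M\,\frac{q^{K+1}}{1-q}. \tag{2}
$$

*Proof.* Let $a_l=C^l/l!$, with $a_0=1$. For $z=e^{\mathrm i\theta}$ we have $\tau\cos\theta=Cz+C/z$, so

$$
h_\tau(1+\cos\theta)=e^{-\tau}e^{-Cz}e^{-C/z}=e^{-\tau}\sum_{j,l\ge0}a_ja_l\,(-z)^{l-j}.
$$

This series converges absolutely and uniformly in $\theta$. It is therefore the Fourier series, and $h_\tau-p_K$ consists of the terms with $|l-j|>K$. Since $|z|=1$ and all terms are nonnegative at $z=-1$,

$$
\|h_\tau-p_K\|_\infty=2e^{-\tau}\sum_{k>K}\sum_{j\ge0}a_ja_{j+k}. \tag{3}
$$

Consecutive terms of $N^l/l!$ have ratio $N/(l+1)$, so the largest term is $M$. Hence $a_l=q^lN^l/l!\le Mq^l$ for every $l\geq 0$, and

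$$
\sum_{k>K}\sum_{j\ge0}a_ja_{j+k}\le M\sum_{j\ge0}a_jq^j\sum_{k>K}q^k=Me^{Cq}\,\frac{q^{K+1}}{1-q}.\qquad\blacksquare
$$

**Corollary II.2.** *Inequality (1) holds for all $\tau\ge0$ and all integers $K>C-1$.*

*Proof.* Take $N=K+2$. Then $Mq^{K+1}=C^{K+1}/(K+1)!$, and

$$
G_{K+2}(K,\tau)=2e^{\frac{C^2}{K+2}-\tau}\,\frac{C^{K+1}}{(K+1)!\,\bigl(1-\frac{C}{K+2}\bigr)}.
$$

Replacing $1-\frac C{K+2}$ by $1-\frac C{K+1}$, which is positive and no larger, gives $g(K,\tau)$. $\blacksquare$

### B. Origin of the ingredients

The product $e^{Cz}e^{C/z}$ is the classical generating function of the modified Bessel functions [11, §9.6]. In probabilistic terms, (3) is the two-sided tail of the difference of two independent Poisson variables, whose law is due to Skellam [12]. We use neither interpretation.

Bounding coefficients by a geometric sequence is the pattern of Bernstein's estimate for analytic functions [13, Ch. 8]. Applied on the circle $|z|=1/q$, that estimate gives (2) with $e^N$ in place of $M$. This loses a factor of at least $\sqrt{2\pi N}$, too much to recover (1). The proof above replaces the sum $e^N=\sum_l N^l/l!$ by its largest term. The idea of recovering such a square-root factor after an exponential change of weights is familiar from large deviations [14].

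The factorial estimates in steps 2 and 4 of [1] also express the decrease of $N^l/l!$ beyond $l=N$, for values of $N$ that vary with the term being estimated. The simplification here is to use one $N$ for all terms. The double sum then factors, and steps 2–4 become a single line. The condition $K>C-1$ also disappears from Theorem II.1, because $a_l\le Mq^l$ holds on both sides of the maximum.

## III. Approximation of the Matrix Exponential

Let $\mathbf L\in\mathbb R^{n\times n}$ be symmetric with spectrum in $[0,2]$. Any nonzero positive semi-definite matrix is brought to this case by the substitution $(\mathbf L,\tau)\mapsto(2\mathbf L/\lambda_{\max},\,\tau\lambda_{\max}/2)$. For $x\neq0$, the relative errors considered in [1] are

$$
\epsilon_K(x)=\frac{\|e^{-\tau\mathbf L}x-p_K(\mathbf L)x\|_2^2}{\|x\|_2^2},\qquad
\eta_K(x)=\frac{\|e^{-\tau\mathbf L}x-p_K(\mathbf L)x\|_2^2}{\|e^{-\tau\mathbf L}x\|_2^2}.
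$$

The passage from the scalar bound to these errors follows [1], and we include it for completeness. Below, $G$ stands for $G_N(K,\tau)$ with any integer $N>C$, or for $g(K,\tau)$ when $K>C-1$.

### A. Bounds for arbitrary signals

In an orthonormal eigenbasis of $\mathbf L$, the matrix $e^{-\tau\mathbf L}-p_K(\mathbf L)$ is diagonal with entries of modulus at most $G$. In the same basis, $e^{-\tau\mathbf L}$ has diagonal entries at least $e^{-2\tau}$. Therefore

$$
\epsilon_K(x)\le G^2,\qquad \eta_K(x)\le G^2e^{4\tau}. \tag{4}
$$

### B. Bound for signals with nonzero mean

Suppose that $\mathbf L\mathbf 1=0$, as for a combinatorial Laplacian, and that $\sigma:=\sum_ix_i\ne0$. Then $\langle\mathbf 1,e^{-\tau\mathbf L}x\rangle=\sigma$. The Cauchy–Schwarz inequality gives $\|e^{-\tau\mathbf L}x\|_2^2\ge\sigma^2/n$, so

$$
\eta_K(x)\le G^2\,\frac{n\|x\|_2^2}{\sigma^2}. \tag{5}
$$

With $G=g(K,\tau)$, inequalities (4) and (5) are the bounds (17)–(19) of [1].

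## IV. Bound Tightness

Tightness is assessed numerically in [1]. Since the proof of Theorem II.1 uses only one inequality, its loss can be estimated directly.

**Theorem IV.1.** *Let $\tau>0$ and $K\ge0$. Set*

$$
m=K+1,\qquad s=\tfrac12\bigl(m+\sqrt{m^2+\tau^2}\bigr),\qquad N=\lceil s\rceil .
$$

*Then $N>C$ and, with $q=C/N$,*

$$
1-\frac{q^2}{2}-\frac{C}{(N-C)^2}\;\le\;\frac{\|h_\tau-p_K\|_\infty}{G_N(K,\tau)}\;\le\;1. \tag{6}
$$

*In particular, $G_N(K,\tau)\le4\|h_\tau-p_K\|_\infty$ whenever $(K+1)^2\ge8\tau$.*

*Proof.* We have $N\ge s\ge C+m/2$, so Theorem II.1 applies and gives the upper bound.

For the lower bound, write $a_l=Mq^lw_l$ with $w_l=N^l/(l!\,M)$. Let $U$ and $V$ be independent, with $U$ Poisson of mean $Cq$ and $\mathbb P(V=v)=(1-q)q^v$ for $v\ge0$. Substituting $a_{j+k}=Mq^{j+k}w_{j+k}$ in (3) shows that the ratio in (6) equals $\mathbb E[w_{m+U+V}]$.

For an integer $t\ge0$ we have $w_{N+t}=\prod_{r=1}^t\bigl(1-\frac r{N+r}\bigr)$. For $-N\le t<0$ we have $w_{N+t}=\prod_{r=0}^{-t-1}\bigl(1-\frac rN\bigr)$. In both cases, the inequality $\prod(1-y_r)\ge1-\sum y_r$ for $y_r\in[0,1]$ yields

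$$
w_{N+t}\ge1-\frac{t(t+1)}{2N}. \tag{7}
$$

We apply (7) at $t=D:=m+U+V-N$. Put $\nu=\mathbb E[V]=q/(1-q)$, so that $\operatorname{Var}V=\nu(\nu+1)=q/(1-q)^2$. Since $m=s-C^2/s$,

$$
\mu:=\mathbb E[D]=\nu-(N-s)\Bigl(1+\frac{Cq}{s}\Bigr).
$$

From $0\le N-s<1$ and $Cq/s\le q\le\nu$ we obtain $-1\le\mu\le\nu$, and thus $\mu(\mu+1)\le\nu(\nu+1)$. It follows that

$$
\mathbb E[D(D+1)]=\operatorname{Var}U+\operatorname{Var}V+\mu(\mu+1)\le Cq+\frac{2q}{(1-q)^2}.
$$

Dividing by $2N$ and using (7) proves (6). Finally, $q<1$ and $N-C\ge m/2$, so the left side of (6) is at least $\frac12-\frac{2\tau}{m^2}$. This is at least $\frac14$ when $m^2\ge8\tau$. $\blacksquare$

The value $\lceil s\rceil$ equals $K+2$ exactly when $\tau^2\le4(K+2)$. In this range, the choice of $N$ behind (1) is the one recommended by Theorem IV.1.

At larger scales the free parameter matters. For $\tau=100$ and $K=50$, formula (1) gives $g\approx0.82$, while $N=82$ gives $G_N\approx6.6\times10^{-7}$. By (6), the true uniform error is at least $5.0\times10^{-7}$.

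## V. Conclusion

The error bound of Marcotte *et al.* follows from multiplying two exponential series and bounding the coefficients of one of them by a geometric sequence. Leaving the ratio of that sequence free gives an estimate valid at every truncation order, and accurate to a factor $4$ when $(K+1)^2\ge8\tau$. The polynomials $p_K$ are unchanged, so this estimate can replace $g$ when selecting the order in the multiscale algorithm of [1].
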